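# A Tight Lower Bound for Learning Halfspaces from Partially Observed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted focus of attention model, a learner may read only $k$ of the $n$ attributes of each labeled example. Whether halfspaces can be learned in this model from polynomially many uniformly distributed examples is a question that dates from the 1990s. We show that they cannot, even when $k$ grows as a small power of $\log(1/\epsilon)$: error $\epsilon$ requires $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ examples. For $n$ polylogarithmic in $1/\epsilon$, this matches what can be done with a single attribute per example. The same construction gives a halfspace that requires weight $n^{\Omega(n)}$, the largest possible, even as a polynomial threshold function of degree $n^{\Omega(1)}$.

## 1. Introduction

Learning with a restricted focus of attention models situations in which attributes are costly to observe (Ben-David & Dichterman, 1998). A physician, for instance, may be able to run only a few tests on each patient, and still wish to learn a rule that depends on all of them. The learner sees the label of every example, but only $k$ attributes of its choosing.

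Halfspaces on the Boolean cube are a natural test case. By a theorem of Chow (1961), a halfspace is determined by its mean and its correlations with the individual attributes. One attribute per example is therefore enough, given unlimited uniformly distributed data. Birkendorf et al. (1998) showed that polynomially many examples suffice when the halfspace has small integer weights. For general halfspaces, a sequence of works has reduced the number of examples to $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$ (Goldberg, 2006; Servedio, 2007; De et al., 2014). With fully observed examples, $O(n/\epsilon)$ are enough.

We address three questions about this gap:

1. Can every halfspace be learned from polynomially many partially observed examples?
2. How much is gained by reading many attributes of each example instead of one?
3. Can the large weights that some halfspaces require be avoided by using features that depend on many attributes at once?

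The answer to the first question is negative. For the other two, we show that a focus of up to $n^{\Omega(1)}$ attributes changes only the constant in the exponent, in the ranges made precise below. All three answers come from one construction: a linear function that is almost uncorrelated with every function of a few attributes.

## 2. Learning with a Restricted Focus of Attention

In this section we define the model, state our results, and outline the construction. Logarithms are to base two.

### 2.1 The Model

A *halfspace* is a function $f(\mathbf x)=\mathrm{sign}(\ell(\mathbf x))$ on $\{0,1\}^n$, where $\ell$ is affine and $\mathrm{sign}(0)=1$. A *$k$-junta* is a function into $[-1,1]$ that depends on at most $k$ coordinates.

A learner with *focus* $k$ proceeds in rounds. In each round a fresh $\mathbf x$ is drawn uniformly from $\{0,1\}^n$. The learner is told $f(\mathbf x)$ and then reads at most $k$ coordinates of $\mathbf x$, which it may choose adaptively. It may be randomized, may use unlimited computation, and may output any Boolean hypothesis.

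Let $M_k(n,\epsilon)$ be the least number of rounds with which such a learner attains error at most $\epsilon$, with probability at least $2/3$, for every halfspace. Throughout, $L=\log(1/\epsilon)$.

### 2.2 Main Results

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently small $\epsilon$, all $n\ge L^2$, and all $1\le k\le L^c$:*
$$
(1/\epsilon)^{c\log\log(1/\epsilon)}\;\le\; M_k(n,\epsilon)\;\le\; M_1(n,\epsilon)\;\le\; n^{O(L)}.
$$
*In particular, if also $n\le L^{O(1)}$, then $M_k(n,\epsilon)=(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$.*

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some halfspace $f$ on $\{0,1\}^n$ has the following properties.*

*(a) If $F_1,F_2,\dots$ are $n^c$-juntas and $f\cdot\sum_i\lambda_iF_i\ge1$ everywhere, then $\sum_i|\lambda_i|\ge n^{cn}$.*

*(b) Every real polynomial $P$ of degree at most $n^c$ satisfies $\max_{\mathbf x}|f(\mathbf x)-P(\mathbf x)|\ge1-n^{-cn}$.*

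Every halfspace has integer weights of size $n^{O(n)}$ (Muroga, 1971), so both bounds in Theorem 2 are optimal up to the constant in the exponent.

The object behind these results is as follows. A *section* is a nonempty set $\mathcal A\subseteq\{0,1\}^N$ consisting of all Boolean solutions to a system of real linear equations. We write $\mathbb E_{\mathcal A}$ for the uniform average over $\mathcal A$.

**Definition 3. Concealment.** An affine function $\eta$ is *$(k,\delta)$-concealed* on a section $\mathcal A$ if $\max_{\mathcal A}|\eta|=1$ and
$$
|\mathbb E_{\mathcal A}[\eta^eF]|\le\delta
$$
for every $k$-junta $F$ and every odd positive integer $e\le k$.

**Theorem 4.** *There is a constant $c_0\in(0,1/2]$ such that, for all sufficiently large $N$, some section of $\{0,1\}^N$ carries an $(N^{c_0},N^{-c_0N})$-concealed affine function.*

We prove Theorem 4 in Sections 3 and 4, and deduce the other results in Section 5.

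The starting point is an ill-conditioned matrix, whose output determines its input but hardly responds to a shift of the input in one direction. We show that polynomials of moderate degree in the output also fail to see this direction. Two difficulties arise. First, the outputs are integers with a large range, and we can afford only $O(1)$ bits for each. We deal with this by superimposing codewords in a shared array. Second, the argument needs finely tuned probabilities, whereas a section is weighted uniformly. We produce these probabilities by counting the inputs accepted by a circuit whose wires reveal almost nothing.

## 3. Encoding Counts in Sparse Binary Vectors

Fix an integer constant $C\ge3$, to be chosen in Section 4.4, and let $k$ be large in terms of $C$. Set
$$
d=3k,\qquad h=d^4,\qquad h_0=\lfloor h/2\rfloor,\qquad b=d^C,\qquad T=q^C,
$$
where $q$ is a prime in $[b,2b]$. Note that $\log(Tb)=O(\log d)$, which is less than $d$. Constants in $O(\cdot)$ may depend on $C$. The notation $\mathrm{poly}(\cdot)$ always denotes a polynomial that does **not** depend on $C$. Circuits may have constants hard-wired.

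### 3.1 An Ill-Conditioned Matrix

Alon and Vũ (1997), building on Håstad (1994), showed that there are invertible matrices in $\{0,1\}^{d\times d}$ whose inverse has an entry of magnitude $d^{d/2}2^{-O(d)}$. We need a version with sparse columns.

**Lemma 5.** *There is a matrix $\mathbf B\in\{0,1\}^{b\times(b+1)}$, with between $1$ and $d+1$ ones in each column, whose kernel is spanned by a vector $\mathbf v=(v_0,\dots,v_b)$ satisfying*
$$
v_0=\|\mathbf v\|_\infty=1,\qquad 0<|v_b|\le d^{-b/3}.
$$
*The entries of $\mathbf v$ are rational, with a common denominator $Q\le b!$.*

**Proof.** Let $\mathbf H$ be the matrix of Alon and Vũ. Permute its rows and columns so that an entry $\lambda$ of $\mathbf H^{-1}$ of largest magnitude is in position $(1,1)$. Then $|\lambda|\ge d^{d/3}$. The kernel of $[\mathbf H\ \ \mathbf e_1]$ is spanned by $(\mathbf H^{-1}\mathbf e_1,-1)/\lambda$. This vector has first entry $1$, last entry $-1/\lambda$, and no entry exceeding $1$ in magnitude.

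Place $b/d$ copies of $[\mathbf H\ \ \mathbf e_1]$ on disjoint rows, identifying the last column of each copy with the first column of the next. The kernel is again one-dimensional, and $|v_b|=|\lambda|^{-b/d}$. Deleting column $0$ leaves an invertible binary matrix, so Cramer's rule gives the bound on $Q$. ∎

### 3.2 Storing Counts with Disjoint Codewords

We will use $T$ copies of $\mathbf B$, which we call *blocks*. Only a few blocks will be in use at a time, so they can share storage. The following scheme is a simple batch code, in the spirit of Ishai et al. (2004).

Identify the blocks with the points of $\mathbb F_q^C$. Consider the lines with direction $(1,\lambda,\lambda^2,0,\dots,0)$ for some $\lambda\in\mathbb F_q$. There are $T$ such lines, $q$ through each point, and any three of the directions are linearly independent.

The *storage vector* $\mathbf s\in\{0,1\}^{2Tb}$ has a bit $s_{t,i}$ for each point $t$ and a bit $s_{\ell,i}$ for each line $\ell$, where $i\in[b]$ ranges over the rows of $\mathbf B$. The *readout* of block $t$ is the linear map
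$$
R_t(\mathbf s)_i=\sum_{\ell\ni t}s_{\ell,i}-s_{t,i}.
$$

A *token* for $(t,i)$ is specified by a line $\ell\ni t$. It is the indicator vector of position $(\ell,i)$ together with the positions $(t',i)$ for $t'\in\ell\setminus\{t\}$. Its readout is $1$ at $(t,i)$ and $0$ everywhere else.

**Lemma 6.** *Any given token overlaps at most two of the $q$ tokens for $(t,i)$. It overlaps none of them if its row is not $i$.*

**Proof.** The second claim is immediate. Let the given token use the line $\ell'$ and the row $i$. If $t\in\ell'$, every other line through $t$ meets $\ell'$ only at $t$, and tokens for $(t,i)$ do not use that position. If $t\notin\ell'$, the lines through $t$ that meet $\ell'$ lie in one plane, which contains at most two of the directions. ∎

**Definition 7. Configuration.** An *item* of type $(t,j)$, where $0\le j\le b$, consists of one token for $(t,i)$ for each row $i$ with $B_{ij}=1$. A *configuration* $Y$ is a set of items whose tokens are pairwise disjoint. We write $\mathbf s(Y)$ for the sum of its tokens and $\nu_{t,j}(Y)$ for its number of items of type $(t,j)$. The set of configurations with at most $d$ items is denoted $\mathcal Y$.

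By construction, $\mathbf s(Y)$ is binary and
$$
R_t(\mathbf s(Y))=\mathbf B\,\boldsymbol\nu_t(Y)\qquad\text{for every block }t. \tag{1}
$$

### 3.3 Imitating a Fractional Shift

For $\boldsymbol\theta\in\mathbb R^T$, let $\boldsymbol\theta\otimes\mathbf v$ be the array whose $t$-th block is $\theta_t\mathbf v$. Adding this array to the counts preserves (1), but the result is generally not integral. We now show that, as far as polynomials of degree $d$ can tell, the shift can be carried out by reweighting $\mathcal Y$.

For a multi-index $\boldsymbol\alpha$, write $|\boldsymbol\alpha|=\sum_t\alpha_t$ and $\binom{\boldsymbol\theta}{\boldsymbol\alpha}=\prod_t\binom{\theta_t}{\alpha_t}$. For a polynomial $P(\mathbf s,\boldsymbol\nu)$, abbreviate $P(\mathbf s(Y),\boldsymbol\nu(Y))$ to $P(Y)$.

**Lemma 8.** *To each $\omega\in\{0,1\}^{h_0}$ one can assign a configuration $Y_\omega\in\mathcal Y$, a multi-index $\boldsymbol\alpha_\omega$ with $1\le|\boldsymbol\alpha_\omega|\le d$, and a rational number $r_\omega$ with $|r_\omega|\le(8d)^d$, such that*
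$$
\sum_{Y\in\mathcal Y}P(\mathbf s(Y),\boldsymbol\nu(Y)+\boldsymbol\theta\otimes\mathbf v)
=\sum_{Y\in\mathcal Y}P(Y)+\sum_\omega r_\omega\binom{\boldsymbol\theta}{\boldsymbol\alpha_\omega}P(Y_\omega) \tag{2}
$$
*for all $\boldsymbol\theta$ and all $P$ of degree at most $d$. The $r_\omega$ have a common denominator of $\mathrm{poly}(q)$ bits. A circuit of size $\mathrm{poly}(q)$ computes $Y_\omega$, $r_\omega$, and the nonzero entries of $\boldsymbol\alpha_\omega$ from $\omega$.*

**Proof.** We use Newton's formula, valid for every polynomial $G$ of degree at most $d$:
$$
G(\mathbf u)=G(\mathbf 0)+\sum_{1\le|\boldsymbol\alpha|\le d}\binom{\mathbf u}{\boldsymbol\alpha}\sum_{\boldsymbol\beta\le\boldsymbol\alpha}(-1)^{|\boldsymbol\alpha-\boldsymbol\beta|}\binom{\boldsymbol\alpha}{\boldsymbol\beta}G(\boldsymbol\beta). \tag{3}
$$
Fix $Y^0\in\mathcal Y$, with storage $\mathbf s^0$ and counts $\boldsymbol\nu^0$. We expand its term on the left of (2) in three steps.

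*Step 1: reducing to $d$ blocks.* Apply (3) to $\boldsymbol\theta\mapsto P(\mathbf s^0,\boldsymbol\nu^0+\boldsymbol\theta\otimes\mathbf v)$. The constant term is $P(Y^0)$. It remains to expand $P(\mathbf s^0,\boldsymbol\nu^0+\boldsymbol\beta\otimes\mathbf v)$ for a multi-index with $|\boldsymbol\beta|\le d$. Let $J$ be the support of $\boldsymbol\beta$.

*Step 2: replacing the shift by items.* For each $t\in J$ and $i\in[b]$, greedily choose a *pool* of $d$ tokens for $(t,i)$, so that all chosen tokens are disjoint from each other and from those of $Y^0$. Each row involves at most $d+d^2$ tokens, and $q>2(d+d^2)$, so Lemma 6 shows that this is possible.

Given integers $0\le X_{t,i}\le d$, add to $\mathbf s^0$ a uniformly random set of $X_{t,i}$ tokens from each pool, independently. Call the result $\mathbf s^X$. We claim that
$$
\mathbb E\,P(\mathbf s^X,\boldsymbol\nu)=\tilde P(X,\boldsymbol\nu)
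$$
for a polynomial $\tilde P$ of total degree at most $d$. This is the symmetrization argument of Minsky and Papert (1969). Write $P$ multilinearly in the indicators of the pool tokens. A product of $j$ indicators from the pool $(t,i)$ then has expectation $\binom{X_{t,i}}{j}/\binom dj$. Moreover, $\tilde P(0,\boldsymbol\nu)=P(\mathbf s^0,\boldsymbol\nu)$ for all real $\boldsymbol\nu$.

For arrays $\mathbf u$ supported on the blocks in $J$, define
$$
G(\mathbf u)=\tilde P\big((\mathbf B\mathbf u_t)_{t\in J},\ \boldsymbol\nu^0+\mathbf u\big).
$$
Since $\mathbf B\mathbf v=\mathbf 0$, the quantity to be expanded equals $G(\boldsymbol\beta\otimes\mathbf v)$. Applying (3), with multi-indices $\boldsymbol\alpha'$ and $\boldsymbol\beta'$, expresses it through the values $G(\boldsymbol\beta')$ with $|\boldsymbol\beta'|\le d$.

For such $\boldsymbol\beta'$, the entries of $(\mathbf B\boldsymbol\beta'_t)_{t\in J}$ lie in $\{0,\dots,d\}$, and at most $d(d+1)$ of them are nonzero. Draw $d(d+1)$ independent uniform permutations of $[d]$ and use them to shuffle the corresponding pools. Then deal out tokens in order, forming $\beta'_{t,j}$ new items of each type $(t,j)$. Together with $Y^0$, these make a configuration $Y'$ with at most $2d$ items, and $G(\boldsymbol\beta')=\mathbb E\,P(Y')$.

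*Step 3: returning to $\mathcal Y$.* On subsets of $Y'$, the function $P$ is a multilinear polynomial of degree at most $d$ in the indicators of the items. Möbius inversion gives
$$
P(Y')=\sum_{S\subseteq Y',\,|S|\le d}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(S'),
$$
and every $S'$ here belongs to $\mathcal Y$.

Let $\omega$ record $Y^0$, the four multi-indices, the permutations, and the sets $S$ and $S'$, in a unique encoding. Listing only the nonzero entries of multi-indices, this takes $O(d^3\log d)\le h_0$ bits. Set $Y_\omega=S'$, $\boldsymbol\alpha_\omega=\boldsymbol\alpha$, and
$$
r_\omega=\pm\binom{\boldsymbol\alpha}{\boldsymbol\beta}\binom{\boldsymbol\beta\otimes\mathbf v}{\boldsymbol\alpha'}\binom{\boldsymbol\alpha'}{\boldsymbol\beta'}(d!)^{-d(d+1)},
$$
where the sign is the product of the signs from the three steps. Unused strings receive $r_\omega=0$. Summing over $Y^0$ proves (2).

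The entries of $\boldsymbol\beta\otimes\mathbf v$ have magnitude at most $d$, so $|r_\omega|\le2^d(2d)^d2^d$. A common denominator is $Q^d(d!)^{d(d+1)+1}$. Finally, $\mathbf B$ and $\mathbf v$ have descriptions of length $\mathrm{poly}(q)$, and for a given $\omega$ the steps above handle only $\mathrm{poly}(q)$ tokens and numbers of $\mathrm{poly}(q)$ bits. This gives the bound on circuit size. ∎

## 4. Concealing a Linear Function

We first conceal a linear function from polynomials under an auxiliary distribution. We then realize that distribution as the uniform distribution on a section.

### 4.1 Chaining the Blocks

We need a bounded integer variable that imitates a Gaussian. The following fact is standard, and we prove it in the appendix.

**Lemma 9.** *There is a distribution $\pi$ on the integers in $[-d^4,d^4]$ whose moments of order at most $d$ equal those of $\mathcal N(0,d^4)$. Its probabilities are rational, with a common denominator of $\mathrm{poly}(d)$ bits.*

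Number the blocks $1,\dots,T$. Draw $z_{t,l}\sim\pi$ independently for $t\in[T]$ and $0\le l<h$, and put $\theta_t=2^{-h}z_{t,0}$. Given $\mathbf z$, draw $(Y,\omega)\in\mathcal Y\times\{0,1\}^{h_0}$ with probability proportional to
$$
W(\mathbf z,Y,\omega)=1+2^{h_0}r_\omega\binom{\boldsymbol\theta}{\boldsymbol\alpha_\omega}\mathbf 1(Y_\omega=Y). \tag{4}
$$

These weights are nonnegative. Indeed, $|\binom\theta j|\le|\theta|$ when $|\theta|\le1$ and $j\ge1$, so the second term has magnitude at most $2^{-h/2}d^4(8d)^d\le1$. Taking $P=1$ in (2) shows that the weights sum to $2^{h_0}|\mathcal Y|$, whatever the value of $\mathbf z$. For any $P$ of degree at most $d$, (2) now reads
$$
\mathbb E[P(Y)\mid\mathbf z]=\mathbb E_{Y^0}\,P(\mathbf s(Y^0),\boldsymbol\nu(Y^0)+\boldsymbol\theta\otimes\mathbf v), \tag{5}
$$
where $Y^0$ is uniform on $\mathcal Y$.

Write $\mathbf s=\mathbf s(Y)$ and $\boldsymbol\nu=\boldsymbol\nu(Y)$. With the conventions $z_{t,h}=\nu_{t,0}$ and $z_{T+1,0}=0$, define the *links*
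$$
w_{t,l}=z_{t,l}-2z_{t,l+1}\quad(0\le l<h),\qquad w_{t,h}=\nu_{t,b}-z_{t+1,0}.
$$
They are integers of magnitude at most $K=3d^4$. Finally, set
$$
\kappa=2^{-h}v_b,\qquad a_{t,l}=\kappa^{t-1}2^{-l}\quad(0\le l<h),\qquad \eta_0=\frac{\langle\mathbf a,\mathbf z\rangle}{\|\mathbf a\|_2^2}.
$$

**Lemma 10.** *The variable $\eta_0$ is a linear function of $(\mathbf s,\mathbf w)$, and $\mathbb E\,\eta_0^2\ge1$. For every odd $e\le k$ and every monomial $\Pi(\mathbf s,\mathbf w)$ of degree at most $2k$:*
$$
|\mathbb E[\eta_0^e\,\Pi(\mathbf s,\mathbf w)]|\le d^{O(d)}\,d^{-Tb/3}.
$$

**Proof.** Consider the linear map $(\mathbf z,\boldsymbol\nu)\mapsto((\mathbf B\boldsymbol\nu_t)_t,\mathbf w)$ on real arrays. On its kernel, $\boldsymbol\nu_t=\nu_{t,0}\mathbf v$ and $z_{t,l}=2^{-l}z_{t,0}$ for $l\le h$, so that $z_{t+1,0}=\kappa z_{t,0}$. Since $z_{T+1,0}=0$ and $\kappa\ne0$, the kernel is trivial. By (1), $\mathbf z$ is therefore a linear function of $(\mathbf s,\mathbf w)$, and so is $\eta_0$. Also $1\le\|\mathbf a\|_2^2\le2$, which gives $\mathbb E\,\eta_0^2=d^4/\|\mathbf a\|_2^2\ge1$.

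The expression $\eta_0^e\Pi$ is a polynomial of degree at most $d$ in $(\mathbf z,\mathbf s,\boldsymbol\nu)$. By (5), its expectation is unchanged if we take
$$
\mathbf s=\mathbf s(Y^0),\qquad\boldsymbol\nu=\boldsymbol\nu(Y^0)+\boldsymbol\theta\otimes\mathbf v,
$$
with $Y^0$ independent of $\mathbf z$. After this substitution it still has degree at most $d$ in $\mathbf z$. By Lemma 9, we may also take the coordinates of $\mathbf z$ to be independent Gaussians.

In this model, $\mathbf z=\eta_0\mathbf a+\mathbf z^\perp$, where $\eta_0$ is a centered Gaussian independent of $(\mathbf z^\perp,Y^0)$. The coefficient of $\eta_0$ is $\kappa^{t-1}2^{-l}$ in $z_{t,l}$, and $\kappa^{t-1}2^{-h}\mathbf v$ in $\boldsymbol\nu_t$. It therefore cancels in every link except $w_{T,h}$, where it equals $\kappa^T$. Thus
$$
\mathbf w=\mathbf w^\perp+\kappa^T\eta_0\,\mathbf e_{T,h},
$$
where $(\mathbf s,\mathbf w^\perp)$ is independent of $\eta_0$.

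Expand $\Pi$ in powers of $\kappa^T\eta_0$. The constant term contributes nothing, because $e$ is odd. The other terms have binomial coefficients summing to at most $2^d$, and each contains a factor $\kappa^T$. Both $\eta_0$ and every coordinate of $(\mathbf s,\mathbf w^\perp)$ have $d$-th absolute moment $d^{O(d)}$. The bound follows from Hölder's inequality and $|\kappa|\le d^{-b/3}$. ∎

### 4.2 Bundling the Storage

A circuit will check that the storage and links are consistent with some $(\mathbf z,Y)$. Protecting this circuit multiplies its size by $\mathrm{poly}(k)$, so it cannot afford to read all $2Tb$ storage bits. We instead give it a *bundle*: a sum of nearly orthogonal codewords, one for each position that is set.

For $Y\in\mathcal Y$, at most $\sigma=d(d+1)q$ positions are set. Choose a prime $p\in(\sigma d,2\sigma d]$. Regard the binary name of each position as the coefficient list of a polynomial of degree less than $d$ over $\mathbb F_p$. Let the codeword $\phi(j)\in\{0,1\}^{p^2}$ of position $j$ be the indicator of the graph of this polynomial (Kautz & Singleton, 1964). Define $\phi(\mathbf s)=\sum_js_j\phi(j)$.

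The next lemma uses the cross-talk bound for threshold decoding of bundles (Thomas, Dasgupta, & Rosing, 2021, Theorem 2). Because our codewords are nonnegative, it also excludes competing sets of arbitrary size.

**Lemma 11.** *If $\mathbf s$ and $\mathbf s'$ are binary, $\mathbf s$ has at most $\sigma$ ones, and $\phi(\mathbf s')=\phi(\mathbf s)$, then $\mathbf s'=\mathbf s$.*

**Proof.** Each codeword has $p$ ones, and distinct codewords share fewer than $d$. If $s_j=0$, then $\langle\phi(j),\phi(\mathbf s)\rangle\le\sigma d<p$. If $s'_j=1$, then $\langle\phi(j),\phi(\mathbf s')\rangle\ge p$. Hence $\mathbf s'\le\mathbf s$. Summing the coordinates of the bundle shows that the two vectors have equally many ones. ∎

### 4.3 Checking a Computation Privately

We use the following theorem of Ishai, Sahai, and Wagner (2003). For every $\tau$, a Boolean circuit of size $S$ can be converted into a circuit of size $O(S\tau^2)$, built from AND, XOR, NOT, and random-bit gates, with these properties:

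- Each input bit is supplied as $2\tau+1$ *shares*, uniformly random subject to their XOR being that bit.
- The XOR of the output shares always equals the output of the original circuit.
- The joint distribution of any $\tau$ wires is the same for all values of the original input.

**Lemma 12.** *Let a circuit of size $S$, counting its inputs, have a public input $\mathbf u$ and a private input $\boldsymbol\rho$, and suppose it accepts at least one pair. There is a system of linear equations in $\mathbf u$ and $S\cdot\mathrm{poly}(k)$ auxiliary variables whose uniformly random Boolean solution satisfies:*

*(a) The vector $\mathbf u$ is distributed as in a uniformly random accepted pair $(\mathbf u,\boldsymbol\rho)$.*

*(b) For any $k$ auxiliary variables, their conditional distribution given $\mathbf u$ depends only on a fixed set of at most $k$ coordinates of $\mathbf u$.*

**Proof.** Apply the conversion with $\tau=2k$ and introduce a variable for each wire. The equation $x+x'=2y+y'$ forces $y$ to be the AND and $y'$ the XOR of $x$ and $x'$. The equation $x+y=1$ expresses NOT. Each gate is thus one equation, with at most one additional variable, which is determined by two wires.

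It remains to require that each public bit equal the XOR of its shares, and that the XOR of the output shares be $1$. Each requirement says that a list $x_0,\dots,x_{2\tau+1}$ has even parity, where $x_0$ is the public bit or the constant $1$.

For each such list, introduce a binary matrix with one row per entry and $k+1$ columns. Require row $i$ to have parity $x_i$, and every column to have even parity. We express each of these conditions by equating the sum to its prescribed parity plus twice a number written in binary. The new digits are determined by that row or column. Such a matrix exists exactly when the list has even parity, and the number of matrices is then independent of the list. All accepted pairs therefore give rise to equally many solutions, and rejected pairs give rise to none. This proves (a).

Fix $k$ auxiliary variables. Each is a function of two wires, of one matrix row, or of one matrix column. Call these rows and columns *touched*. Every matrix has an untouched column. Suppose two lists of even parity agree on the touched rows. Adding their difference modulo two to an untouched column is a bijection between their matrices, and it preserves every touched row and column. So the distribution of the touched part of a matrix depends only on the entries $x_i$ of its touched rows.

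Given the wires, the matrices are independent. The $k$ variables can therefore be generated from at most $2k$ fixed wires and at most $k$ fixed public bits. The distribution of those wires does not depend on $(\mathbf u,\boldsymbol\rho)$, which proves (b). ∎

### 4.4 Constructing the Section

We can now assemble the pieces.

**Proof of Theorem 4.** We describe a circuit. Its public input $\mathbf u$ has a group of $2K$ bits for each link and a group of $\sigma$ bits for each coordinate of the bundle. Its private input consists of $\mathbf z$, $Y\in\mathcal Y$, and $\omega$, each in a unique encoding, together with some nonnegative binary *counters*. It rejects malformed encodings and performs four checks:

1. The group for the link $(t,l)$ sums to $w_{t,l}+K$, and the bundle groups sum to the coordinates of $\phi(\mathbf s(Y))$.
2. For each group, of size $g$ and sum $X$, a counter is less than $X!\,(g-X)!$.
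3. For each coordinate of $\mathbf z$, a counter is less than $D_1\pi(z_{t,l})$.
4. One further counter is less than $D_2W(\mathbf z,Y,\omega)$.

Here $D_1$ is the denominator from Lemma 9, and $D_2$ is $2^{hd}d!$ times the denominator from Lemma 8. All the bounds are thus nonnegative integers, and we make the counters long enough to reach them.

A group and its counter can be set in $\binom gX X!(g-X)!=g!$ ways, for every prescribed sum $X$. Recall also that the sum of $W$ over $(Y,\omega)$ does not depend on $\mathbf z$. Hence, in a uniformly random accepted input, $(\mathbf z,Y)$ has exactly the distribution of Section 4.1. Given $(\mathbf z,Y)$, the groups are independent and uniform subject to their sums.

Apply Lemma 12 to this circuit. Add the $2Tb$ storage variables $\mathbf s$, with linear equations setting each coordinate of $\phi(\mathbf s)$ equal to the sum of its group. By Lemma 11, every solution of the circuit's system extends in exactly one way, namely by $\mathbf s=\mathbf s(Y)$. Let $\mathcal A$ be the resulting section.

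*Size.* The link groups and check 3 need $T\cdot\mathrm{poly}(d)$ gates. The same bound covers computing all $\nu_{t,0}$ and $\nu_{t,b}$ from $Y$, and fetching the at most $d$ coordinates of $\mathbf z$ that occur in (4). Everything else needs $\mathrm{poly}(q)$ gates, by Lemma 8 and the description of $\phi$. After Lemma 12 is applied, the number of variables other than $\mathbf s$ is at most $Td^{C_0}+q^{C_0}$, for an integer $C_0$ independent of $C$. We take $C=\max\{3,C_0\}$, so there are at most $4Tb$ variables in all.

Given $N$, choose the largest $k$ for which $4b(2b)^C\le N$, and pad with variables constrained to be zero. Then $k=N^{\Omega(1)}$ and $Tb=\Omega(N)$.

*Concealment.* On $\mathcal A$, the storage $\mathbf s$ is determined by $\mathbf u$. By Lemma 10, $\eta_0$ is an affine function of $(\mathbf s,\mathbf u)$. Let $F$ be a $k$-junta. By Lemma 12(b), $\mathbb E_{\mathcal A}[F\mid\mathbf u]$ agrees with a $2k$-junta of $(\mathbf s,\mathbf u)$. Written multilinearly, this junta has coefficients of total magnitude at most $3^{2k}$.

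Next average over the groups, given $(\mathbf z,Y)$. A product of $j$ bits from a group of size $g$ and sum $X$ becomes $\binom Xj/\binom gj$. Here $X$ is either a link plus $K$ or a sum of storage bits. We obtain a polynomial in $(\mathbf s,\mathbf w)$ of degree at most $2k$, with coefficients of total magnitude at most $(9N)^{2k}$. For odd $e\le k$, Lemma 10 gives
$$
|\mathbb E_{\mathcal A}[\eta_0^eF]|\le(9N)^{2k}\,d^{O(d)}\,d^{-Tb/3}=N^{-\Omega(N)}.
$$
Since $\mathbb E\,\eta_0^2\ge1$, we have $\max_{\mathcal A}|\eta_0|\ge1$. The function $\eta=\eta_0/\max_{\mathcal A}|\eta_0|$ therefore has the required properties. ∎

## 5. Consequences for Learning

We now derive the lower bounds of Section 2.2. The upper bound in Theorem 1 is elementary and is proved in the appendix.

### 5.1 Sample Complexity

The idea is to let $\eta$ break ties on the section, once with each sign. The tie is softened by a sum of further attributes, whose distribution remains smooth when any $k$ of them are revealed.

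**Proof of the lower bound in Theorem 1.** Put $N=\lfloor L/4\rfloor$, $k=\lfloor N^{c_0}\rfloor$, and $\delta=N^{-c_0N}$. It suffices to prove the bound for this focus. Take $\mathcal A$ and $\eta$ from Theorem 4, and let $\xi=2^{-N}\eta$. A generic combination of the equations defining $\mathcal A$ gives an affine function $\ell$ whose Boolean zeros are exactly $\mathcal A$. Scale it so that $|\ell|>|\xi|+2k$ outside $\mathcal A$.

Let $m=\lceil2N\log N\rceil$, and introduce attributes $y_{ij}$ for $i\le2k$ and $j\le m$. Define
$$
U_i=\sum_{j=1}^m2^{-j}(2y_{ij}-1),\qquad U=\sum_{i=1}^{2k}U_i,\qquad f_\pm(\mathbf x,\mathbf y)=\mathrm{sign}\big(\ell(\mathbf x)\pm\xi(\mathbf x)+U\big).
$$
These halfspaces use $N+2km\le L^2$ attributes, and they agree when $\mathbf x\notin\mathcal A$. Each $U_i$ can be coupled, to within $2^{-m}$, with a uniform variable on $[-1,1]$.

*The two halfspaces are far apart.* Choose $\mathbf x^*\in\mathcal A$ with $|\xi(\mathbf x^*)|=2^{-N}$. At this point they disagree whenever $|U|<2^{-N}$. A sum of $2k$ continuous uniform variables has a symmetric unimodal density on $[-2k,2k]$. Its magnitude is therefore at most $2^{-N-1}$ with probability at least $2^{-N}/(4k)$. Since $2k2^{-m}<2^{-N-1}$:
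$$
\mathbb P(f_+\ne f_-)\ge\frac{2^{-2N}}{4k}>2\epsilon.
$$

*The two halfspaces look alike.* Consider an event $E$ that fixes at most $k$ attributes, and write its indicator as $F(\mathbf x)G(\mathbf y)$. Choose $k$ of the $U_i$ that involve none of these attributes, and let $U'$ be the sum of the other $U_i$. Let $\Phi$ be the distribution function of a sum of $k$ independent uniform variables on $[-1,1]$. Up to an error of $2k2^{-m}$, the difference $\mathbb P(E,f_+=1)-\mathbb P(E,f_-=1)$ equals
$$
\mathbb P(\mathbf x\in\mathcal A)\cdot\mathbb E_{\mathbf y}\Big[G\cdot\mathbb E_{\mathcal A}\big[F\cdot(\Phi(U'+\xi)-\Phi(U'-\xi))\big]\Big].
$$

Differentiating a convolution with the uniform density on $[-1,1]$ produces half the difference of two translates. Hence the first $k-1$ derivatives of $\Phi$ are bounded by $1$, and the last of them is $1$-Lipschitz. Taylor's theorem gives
$$
\Big|\Phi(u+\xi)-\Phi(u-\xi)-2\sum_{e<k,\ e\text{ odd}}\Phi^{(e)}(u)\frac{\xi^e}{e!}\Big|\le2|\xi|^k.
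$$
By concealment, the difference of probabilities has magnitude at most
$$
3\delta+2\cdot2^{-Nk}+2k2^{-m}\le4\delta.
$$
The same bound holds for the label $-1$.

Once the learner's history and random choices are fixed, a round has at most $2^{k+1}$ outcomes, each consisting of a label and an event of the above form. The two distributions of the outcome are thus within total variation distance $2^{k+2}\delta$. After $M$ rounds the transcripts are within $M2^{k+2}\delta$.

No hypothesis is $\epsilon$-close to both $f_+$ and $f_-$, so a successful learner needs this distance to be at least $1/3$. Therefore
$$
M\ge\frac{N^{c_0N}}{12\cdot2^k}=L^{\Omega(L)}=(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}.\qquad∎
$$

### 5.2 Weights of Higher-Order Perceptrons

**Proof of Theorem 2.** Apply Theorem 4 with $N=n$, and let $f=\mathrm{sign}(\eta)$. If $f\cdot\sum_i\lambda_iF_i\ge1$, then
$$
2^{-n}\le\mathbb E_{\mathcal A}|\eta|\le\sum_i\lambda_i\,\mathbb E_{\mathcal A}[\eta F_i]\le n^{-c_0n}\sum_i|\lambda_i|.
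$$
This proves (a) for any $c<c_0$.

For (b), suppose $\max|f-P|=1-\beta$ with $\beta>0$. Then $fP/\beta\ge1$ and $|P|\le2$. By Parseval's identity, $P$ is a combination of parities of at most $n^c$ variables, with coefficients of total magnitude at most $2^{n/2+1}$. The preceding inequality gives $\beta\le2^{3n/2+1}n^{-c_0n}\le n^{-cn}$. ∎

### 5.3 Discussion and Comparison with Prior Work

Earlier work on learning general halfspaces in this model has centered on $k=1$. Goldberg (2006) obtained a sample bound quasi-polynomial in $n/\epsilon$, and Servedio (2007) obtained one polynomial in $n$ for fixed $\epsilon$. O'Donnell and Servedio (2011) gave the first efficient algorithm for fixed $\epsilon$. De et al. (2014) made its dependence on $1/\epsilon$ quasi-polynomial.

Goldberg and De et al. also used Håstad's construction to show that Chow's theorem is not robust to errors of polynomial size. Those statements concern correlations with single attributes, and they compare a halfspace with a function that need not be a halfspace. A lower bound for learning needs two halfspaces, and one for focus $k$ must control all joint statistics of $k$ attributes. Theorem 1 does both, with $k$ polynomial in the number of relevant attributes.

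For weights, Håstad (1994) proved the bound $n^{\Omega(n)}$ at degree one. At degree $k$, Beigel (1994) proved $2^{\Omega(n/k^2)}$ for a decision list, and Servedio, Tan, and Thaler (2012) studied that tradeoff further. Sherstov (2013, 2021) constructed halfspaces with approximation error $1-2^{-\Omega(n)}$, and hence weight $2^{\Omega(n)}$, for degrees up to $\Omega(n)$. Theorem 2 recovers the missing factor of $\log n$ in the exponent for degrees up to $n^c$. Sherstov's bounds remain the stronger ones at larger degrees.

Our use of exactly matched moments has precedents in Sherstov's work. Hiding one direction behind Gaussian moments is also a familiar device in statistical query lower bounds (Diakonikolas, Kane, & Stewart, 2017). The main additional ingredients here are Lemma 8, which matches moments with a constant number of bits per row of the matrix, and the use of private circuits to obtain a uniform distribution.

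## 6. Conclusion

We have shown that halfspaces cannot be learned from polynomially many uniform examples unless the learner reads $\log^{\Omega(1)}(1/\epsilon)$ attributes of each. The exponent $c$ that our construction gives is small, and we have not determined its best value. It would be interesting to know whether a superpolynomial lower bound persists for every focus $k=o(\log(1/\epsilon))$.

The corresponding question for weights is also left open. At degree $n$, every Boolean function has weight $2^{O(n)}$, while Theorem 2 gives $n^{\Theta(n)}$ at degree $n^c$. At what degree does the worst-case weight of a halfspace first drop to $2^{O(n)}$?

## Appendix A. Proofs of Selected Results

### A.1 Proof of Lemma 9

Let $\varphi$ be the density of $\mathcal N(0,d^4)$, and place mass $\varphi(z)$ on each integer with $|z|\le d^4$. For $0\le j\le d$, the Fourier transform of $z^j\varphi(z)$ at a nonzero integer $m$ has magnitude at most $(d|m|)^{O(d)}e^{-2\pi^2d^4m^2}$. The sum of $|z|^j\varphi(z)$ over integers with $|z|>d^4$ is at most $d^{O(d)}e^{-d^4/2}$. By Poisson summation, the moments of orders $0,\dots,d$ of our measure are therefore within $e^{-d^3}$ of the Gaussian moments.

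We remove these errors by adjusting the masses at $0,\dots,d$. The inverse of the Vandermonde matrix on these nodes has entries of magnitude $d^{O(d)}$, so each adjustment is at most $d^{O(d)}e^{-d^3}$. The masses concerned are at least $1/(3d^2)$, so they remain positive.

The moment conditions thus form a feasible linear program in nonnegative variables, with integer data of total length $\mathrm{poly}(d)$. By Cramer's rule, any basic feasible solution has the required form. ∎

### A.2 Proof of the Upper Bound in Theorem 1

We combine a dissociated set, as in Tao and Vu (2009), with the arguments of Muroga (1971) and Chow (1961). Write $f=\mathrm{sign}(\ell)$, where $\ell(\mathbf x)=w_0+\sum_iw_ix_i$ has no zero on the cube. Scale $\ell$ so that
$$
\mathbb P(|\ell|<1)\le\epsilon/2\le\mathbb P(|\ell|\le1).
$$

Choose a maximal set $I\subseteq[n]$ for which the subset sums of $(w_i)_{i\in I}$ differ pairwise by more than $2$. For each setting of the other attributes, at most one assignment to $I$ gives $|\ell|\le1$. Hence $r=|I|\le L+1$. By maximality, every other weight is within $2$ of a $\{0,\pm1\}$-combination of those in $I$. So
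$$
\ell(\mathbf x)=\langle\boldsymbol\alpha,Z(\mathbf x)\rangle+\Delta(\mathbf x),\qquad\boldsymbol\alpha=(w_0,(w_i)_{i\in I}).
$$
Here $Z$ is an affine map with coefficients in $\{0,\pm1\}$ whose values on the cube span $\mathbb R^{r+1}$, and $\Delta$ is linear with coefficients in $[-2,2]$.

Consider the polyhedron of vectors $\boldsymbol\alpha'$ that satisfy, for every Boolean $\mathbf x$:

- $\langle\boldsymbol\alpha',Z(\mathbf x)\rangle=\langle\boldsymbol\alpha,Z(\mathbf x)\rangle$, if $|\langle\boldsymbol\alpha,Z(\mathbf x)\rangle|\le2n+1$;
- $f(\mathbf x)\langle\boldsymbol\alpha',Z(\mathbf x)\rangle\ge2n+1$, otherwise.

It contains $\boldsymbol\alpha$ and contains no line, so it has a vertex $\boldsymbol\alpha'$. By Cramer's rule, $\|\boldsymbol\alpha'\|_\infty\le(r+1)!\,(2n+1)^{r+1}$. The function $\ell'=\langle\boldsymbol\alpha',Z\rangle+\Delta$ then has coefficients of total magnitude at most some $\Lambda=n^{O(L)}$, and it satisfies $f\ell'\ge\min\{1,|\ell|\}$.

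If a Boolean function $g$ has $\mathbb P(f\ne g)>\epsilon$, then $\mathbb E[(f-g)\ell']\ge\epsilon$. So one of $\mathbb E f,\mathbb E[fx_1],\dots,\mathbb E[fx_n]$ differs from its counterpart for $g$ by at least $\epsilon/\Lambda$. With focus one and $n^{O(L)}$ examples, the learner estimates all of these to within $\epsilon/(3\Lambda)$, with probability at least $2/3$. It then outputs any halfspace that agrees with the estimates to this accuracy. ∎

## References

Alon, N., & Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1).

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4.

Ben-David, S., & Dichterman, E. (1998). Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3).

Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., & Simon, H. U. (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 30.

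Chow, C. K. (1961). On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*.

De, A., Diakonikolas, I., Feldman, V., & Servedio, R. A. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2).

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Goldberg, P. W. (2006). A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM Journal on Discrete Mathematics*, 20(2).

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3).

Ishai, Y., Kushilevitz, E., Ostrovsky, R., & Sahai, A. (2004). Batch codes and their applications. In *STOC*.

Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. In *CRYPTO*.

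Kautz, W. H., & Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4).

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.

O'Donnell, R., & Servedio, R. A. (2011). The Chow parameters problem. *SIAM Journal on Computing*, 40(1).

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2).

Servedio, R. A., Tan, L.-Y., & Thaler, J. (2012). Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *COLT*.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33(1).

Sherstov, A. A. (2021). The hardest halfspace. *Computational Complexity*, 30.

Tao, T., & Vu, V. H. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169(2).

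Thomas, A., Dasgupta, S., & Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, 72.
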